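# A Time–Approximation Tradeoff and Nearly Tight Hardness for Generalized Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of *generalized connectivity* consists of an undirected edge-weighted graph on $n$ vertices and $k$ pairs of vertex sets $(S_i,T_i)$. One seeks a cheapest subgraph in which, for every $i$, some component meets both $S_i$ and $T_i$. Chekuri, Even, Gupta and Segev (SODA '08) obtained an $O(\log^2 n\log^2 k)$ approximation, which Belgi and Nutov (2026) improved to $O(\log^3 k)$.

For every integer $\beta\ge 2$, we give a randomized algorithm with ratio $O(\log^2 k+\log^3 k/\log\beta)$ and running time $(nk)^{O(\beta)}$. For any fixed $\epsilon>0$, this yields ratio $\epsilon\log^3 k+O(\log^2 k)$ in polynomial time, and ratio $O(\log^3 k/\log\log k)$ in time $(nk)^{O(\log^\epsilon k)}$.

We also raise the exponent in the known hardness bound from 2 to 3. Unless SAT has randomized quasi-polynomial algorithms, there is no $O(\log^{3-\epsilon}k)$ approximation, even on trees. If the Projection Games Conjecture holds and SAT on inputs of size $\nu$ needs randomized time $2^{\nu^{\Omega(1)}}$, then our $O(\log^3 k/\log\log k)$ ratio is optimal, up to a constant factor, among quasi-polynomial algorithms. Analogous tradeoffs follow for group Steiner tree and set connector.

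## 1 Introduction

Many network design problems let the designer choose which member of a vertex set to connect. Group Steiner tree is the single-source problem of this kind, and the exponent of the logarithm in its approximability is now known to be 2. In this paper we study its multi-commodity counterpart. We lower the best known ratio, and we show, under a standard complexity assumption, that the exponent here is 3.

**1.1 The underlying setting.** The input to *generalized connectivity*, also called group Steiner forest, is an undirected graph $G$ on $n$ vertices with nonnegative edge costs $c$, together with $k$ *demands* $(S_i,T_i)$. The two sides of a demand are disjoint vertex sets. A subgraph *connects* the demand if one of its components meets both sides. We must connect every demand at minimum cost.

The problem is due to Alon et al. [1]. Chekuri, Even, Gupta and Segev [4] gave the first polylogarithmic ratio, $O(\log^2 n\log^2 k)$. This was one logarithm worse than the ratio then known for group Steiner tree [9], and they raised the possibility that the two problems admit the same guarantee. Following advances on group Steiner tree by Chen and Zhu [6] and by Hajiaghayi and Yun [12], Belgi and Nutov [3] obtained deterministic polynomial-time ratios of $O(\log^2 k)$ for that problem and $O(\log^3 k)$ for generalized connectivity. To our knowledge, the strongest lower bounds were those inherited from group Steiner tree. These are $\log^{2-\epsilon}k$, due to Halperin and Krauthgamer [14], and $\Omega(\log^2 k/\log\log k)$ under stronger assumptions [11].

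**New results:** In Section 2 we give, for every integer $\beta\ge2$, a randomized $(nk)^{O(\beta)}$-time algorithm with ratio
$$O\Big(\log^2 k+\frac{\log^3 k}{\log\beta}\Big).$$
The hidden constants are absolute. In polynomial time, the gain over [3] is an arbitrarily large constant factor; we do not obtain $o(\log^3 k)$ in that regime. The ratio is $o(\log^3 k)$ as soon as $\beta$ grows with $k$, however slowly, and it is $O(\log^3 k/\log\log k)$ for $\beta\approx\log^\epsilon k$.

Section 3 shows that little room remains. If SAT has no randomized quasi-polynomial algorithm, then ratio $O(\log^{3-\epsilon}k)$ is unattainable in quasi-polynomial time, even on trees. Under this assumption, generalized connectivity is therefore strictly harder than group Steiner tree. The lower bound rises to $\Omega(\log^3 k/\log\log k)$, matching our algorithm, if SAT needs randomized time $2^{\nu^{\Omega(1)}}$ and the Projection Games Conjecture holds.

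**1.2 Application 1: group Steiner tree.** Here we want a cheapest tree that contains a given root and meets each of $k$ vertex sets, called *groups*. Ratio $O(\log^2 k/\log\log k)$ is known in quasi-polynomial time [5, 10, 11]. Ghuge and Nagarajan [10] reach it in time $n^{O(\log^{1+\epsilon}k)}$.

**New results:** In Section 4 we obtain ratio $O(\log k+\log^2 k/\log\beta)$ in randomized time $(nk)^{O(\beta)}$. Thus time $(nk)^{O(\log^\epsilon k)}$ suffices for ratio $O(\log^2 k/\log\log k)$ in undirected graphs.

**1.3 Application 2: set connector.** In this problem of Fukunaga and Nagamochi [8], there are $m$ *divisions*, each a family of disjoint vertex sets. An edge set is feasible if, for each division separately, contracting each of its sets to a vertex leaves all these vertices in one component. The ratio obtained in [4] is $O(\log^2 n\log^2(mn))$.

**New results:** Section 4 extends our tradeoff to set connector, with $k$ replaced by the total number of sets, which is at most $mn$.

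**1.4 Techniques.**

**Exchanging histories.** Our basic task is to find a short walk that meets many groups. We build walks step by step and store only a few of them. A walk may be exchanged for another with the same endpoint, at a price equal to the length of the replaced suffix. Hajiaghayi and Yun [12] introduced such exchanges, analyzed them through entropy, and spent less effort on rare histories. Belgi and Nutov [3] showed that $N$ steps incur a total price of $O(N\log N)$, and that the price per step bounds the approximation ratio.

We reduce the price to $O(N\log_b N)$ by exchanging only at scales that are powers of $b$, in the spirit of the higher-arity recursion of Chekuri and Pál [5]. The difficulty is to keep the exponent of the running time independent of the number of scales. To this end we exchange at random times, choose the surviving walks by a coding lemma that covers all scales at once, and make improbable walks wait.

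**The third logarithm.** The analysis in [4] loses a logarithm when it buckets demands by the fractional extent to which they are connected. We turn this loss into hardness. A demand is hashed into $q$ pieces, which are placed in $q$ different trees. In the soundness case, a tree serves such pieces efficiently only if its cost is tuned to $q$. Using many values of $q$ forces a solution to pay for each separately. The trees are a variant of those in [13, 14], for which we give a short analysis. The splitting of a demand is related to Feige's partition systems [7].

## 2 An Improved Approximation for Generalized Connectivity

As in [4], we repeatedly buy a tree of low *density*, meaning cost divided by the number of demands connected. Most of the work goes into a subroutine that meets many groups within a budget.

**2.1 Preliminaries.** Logarithms are binary, $k\ge2$, and costs are rational. Running times are expected, and omit a factor polynomial in the input length. Approximation guarantees hold with high probability. Fix $\beta\ge2$ and put
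$$b=\max\{3,\lfloor\beta^{1/3}\rfloor\},\qquad \alpha=28(\lfloor\log_b k\rfloor+1)=O(1+\log k/\log\beta).$$
The next two subsections prove the following lemma.

**LEMMA 2.1.** *Given a root $r$, a budget $B>0$ and at most $k$ groups, one can compute in time $(nk)^{O(\beta)}$ a tree that contains $r$ and costs at most $4B$. If some tree containing $r$ costs at most $B$ and meets $q$ groups, then with high probability the computed tree meets at least $q/\alpha$ groups.*

**2.2 A coding lemma.** Consider a rooted forest whose leaves all have depth $L$. Each leaf $x$ has a *type* $z(x)$. Its ancestors are $x=p_0(x),p_1(x),\dots,p_L(x)$, and $p_j(x)$ has *height* $j$.

A *code* gives each non-root node $v$ a positive integer $\ell(v)$, such that $\sum_v2^{-\ell(v)}\le1$ over the children of any node. For a leaf $x$, let $\varphi(x,z)=0$ if $z=z(x)$, and $\varphi(x,z)=\infty$ otherwise. For an internal node $p$, let
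$$\varphi(p,z)=\min_{v\text{ child of }p}\big\{\ell(v)+\tfrac12\varphi(v,z)\big\}.\tag{2.1}$$
This is the discounted cost of describing some leaf of type $z$ below $p$. The *load* of a leaf is $\Phi(x)=\sum_{j=1}^L\varphi(p_j(x),z(x))$.

**LEMMA 2.2.** *Let $M\ge\max\{4,2^L\}$ and $T\ge1$ be integers. Suppose there are at most $M$ types and at most $M^T$ leaves. In expected time $M^{O(T)}$, one can find a code in which every leaf has load at most $(44+2\log(T+1))\log M$.*

*Proof.* We first construct a code that is good for most leaves of a given nonempty set $R$. We describe a child by its position in a random sample, a device familiar from [15].

Let $\rho(p)$ be the fraction of $R$ that lies below $p$. Independently at each node, rank the children by sampling without replacement with probabilities proportional to $\rho$. Children with $\rho=0$ come last. Set $\ell(v)=1+2\lfloor\log\operatorname{rank}(v)\rfloor$. This is a code, because $\sum_{i\ge0}2^i2^{-1-2i}=1$.

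Fix $x\in R$, and write $z=z(x)$ and $p_j=p_j(x)$. Let $C_j$ be the set of children $v$ of $p_j$ with $\varphi(v,z)\le\varphi(p_{j-1},z)$. Let $n_j$ be the least rank in $C_j$, and put $u_j=\sum_{v\in C_j}\rho(v)/\rho(p_j)$. Since $p_{j-1}\in C_j$, we have $u_j>0$. By (2.1),
$$\varphi(p_j,z)\le1+2\log n_j+\tfrac12\varphi(p_{j-1},z).$$
Summing over $j$ gives
$$\Phi(x)\le2L+4\log\prod_j n_j.\tag{2.2}$$

Reveal the rankings in order of increasing height. The set $C_j$ is determined before the ranking at $p_j$ is revealed. Until a draw at $p_j$ lands in $C_j$, each draw does so with probability at least $u_j$. Thus $n_j$ has conditional expectation at most $1/u_j$, and
$$\mathbb E\prod_j n_ju_j\le1.\tag{2.3}$$

Next, fix all the rankings and a type $z$. For leaves of this type, $u_j$ depends only on the node $p_{j-1}$; denote it by $u(p_{j-1})$. Take a node $p$ with $\rho(p)>0$, and consider its children that have a type-$z$ leaf of $R$ below them. Sort them by increasing $\varphi(\cdot,z)$, and let $0=s_0<s_1<\cdots$ be the partial sums of $\rho(v)/\rho(p)$. The $i$th child has $u(v)\ge s_i$, so
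$$\sum_v\frac{\rho(v)}{\rho(p)}u(v)^{-1/2}\le\sum_i\frac{s_i-s_{i-1}}{\sqrt{s_i}}\le\int_0^1\frac{ds}{\sqrt s}=2.$$
By induction on height, the sum of $\rho(x)\prod_ju_j^{-1/2}$ over the type-$z$ leaves of $R$ is at most $2^L$. Summing over types, a uniformly random $x\in R$ satisfies
$$\mathbb E_x\prod_ju_j^{-1/2}\le M2^L\le M^2.\tag{2.4}$$

Apply Markov's inequality to (2.3) and (2.4). With probability at least $1-1/(2M)$ over $x$ and the rankings,
$$\prod_jn_j\le4M\cdot(4M^3)^2\le M^{10}.$$
In that event (2.2) gives $\Phi(x)\le42\log M$. Hence, with probability at least $1/2$ over the rankings, at most $|R|/M$ leaves of $R$ violate this bound. We resample until this happens.

Start with $R$ equal to the set of all leaves, and repeatedly replace $R$ by its set of violators. This produces at most $T+1$ codes, and every leaf has load at most $42\log M$ in one of them. Take their pointwise minimum and add $\lceil\log(T+1)\rceil$ to every length. The result is a code. Compared with any of the original codes, each value of $\varphi$ increases by at most $2\lceil\log(T+1)\rceil$. Since $L\le\log M$, the bound follows. ∎

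**2.3 Searching for a walk.** Fix an integer $1\le N\le k$, and put
$$L=\lfloor\log_bN\rfloor+1,\qquad w_i=b^{i-1},\qquad M=6nk^2.$$
Note that $w_L\le N<w_{L+1}$. Choose an integer $H=O(b^3)$ such that
$$4+8b^2\big(44+2\log(H+3)\big)\le H/4.\tag{2.5}$$

**Words.** A *move* consists of a group and a vertex in it. A *word* is a sequence of moves and blanks. It describes the walk that starts at $r$ and visits the vertices of its moves along shortest paths. A move that travels distance $d$ is charged $\lceil dN/(2B)\rceil$.

A word is *legal* if its moves name distinct groups and its total charge is at most $2N$. The walk of a legal word has length at most $4B$. The *type* of a word consists of the endpoint of its walk, its total charge, and its number of moves. Legal words of length at most $N$ have at most $M$ types, and each has at most $M$ one-letter extensions.

**Alarms.** For each *level* $i=1,\dots,L$, partition the positive integers into consecutive *windows* of length $w_i$. Independently, each window is *silent* with probability $1/(2b)$. Otherwise it has one *alarm*, at a uniformly random time in the window.

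**The algorithm.** After step $t$ we hold a set of legal words of length $t$, with a probability distribution $\mu$ on it. The *mass* $\mu(p)$ of a prefix $p$ is the total probability of the stored words that extend it. Initially we hold the empty word. Step $t=1,\dots,N$ has three parts.

1. *Extend.* Replace each word of mass at least $M^{-H}$ by all its legal one-letter extensions, which share its mass equally. Append a blank to every other word.
2. *Encode.* Form a forest whose leaves are the stored words. For $1\le i\le L$, its nodes of height $i$ are their prefixes of length $\max\{0,t-3w_i\}$. Equal prefixes at different heights count as different nodes. Compute a code by Lemma 2.2, with $T=H+2$.
3. *Prune.* If there is no alarm at time $t$, do nothing. Otherwise let $i$ be the highest level with an alarm. For each node $p$ of height $i$ and each type $z$ below it, follow the minimizers in (2.1) to a leaf $y(p,z)$. Keep only these leaves. Each such $p$ retains its mass. From $p$ downwards, every node divides its mass among its surviving children in proportion to $2^{-\ell(v)}$.

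At most $M^H$ words branch in a step. Hence we never store more than $1+NM^{H+1}\le M^{H+2}$ words, as part 2 requires. A mass is a product of at most $N$ conditional probabilities, each set by a single extension or pruning, so its bit length is polynomial in the size of the forests. The running time is $M^{O(H)}=(nk)^{O(\beta)}$.

**LEMMA 2.3.** *Suppose that some tree containing $r$ costs at most $B$ and meets $q\ge7NL$ groups. With probability at least $1/2$, some word stored after step $N$ has at least $N/2$ moves.*

*Proof.* A traversal of the tree gives moves $(g_1,v_1),\dots,(g_q,v_q)$ with distinct groups, such that the walk $r,v_1,\dots,v_q$ has length at most $2B$.

**The guide.** For the analysis we follow one stored word, the *guide*, and an index $a$, initially 0. If the guide has mass below $M^{-H}$ in part 1, it receives a blank, and we say that it *waits*. Otherwise we advance $a$ to the next index whose group is absent from the guide, and append $(g_a,v_a)$. When the algorithm prunes at level $i$, the guide $x$ is replaced by $y(p_i(x),z(x))$. This preserves its type and changes at most its last $3w_i$ letters.

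We check that the guide is well defined. There are at most $2N/w_i$ alarms of level $i$ in the first $N$ steps, so prunings change at most $6NL$ letters in total. Before any extension, therefore, fewer than $N+6NL\le q$ groups have ever appeared in the guide. All of $g_1,\dots,g_a$ have appeared in it, so a next index exists.

Since pruning preserves types, the guide's charge equals that of a subsequence of at most $N$ of the moves above. By the triangle inequality, this charge is at most $N+N$. Every extension of the guide is thus legal.

The final guide has one move for each step in which it did not wait. It remains to bound the number of waits.

**Lifetimes.** Write $x_{\le s}$ for the length-$s$ prefix of the current guide $x$. To position $s$ attach the nonnegative number
$$\sigma_s=\log\frac{\mu(x_{\le s-1})}{\mu(x_{\le s})}.$$
These numbers sum to $\log(1/\mu(x))$. The extension in step $t$ writes a value $\sigma_t\le\log M$ and preserves all earlier values. A pruning at level $i$ rewrites the values at positions $s>t-3w_i$ and preserves the others.

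The *lifetime* of a written value is the number of steps at whose end it is still in place. Let $Z$ be the sum of $\log(1/\mu(x))$ over the ends of all $N$ steps. Then $Z$ is the sum of all written values, each multiplied by its lifetime.

Consider a value written in step $t$ at a position $s>t-w_{j+1}$, where $0\le j\le L$. For each $i\in\{j+1,\dots,L\}$, look at the first level-$i$ window that begins after $t$. If it is not silent, its alarm comes at a time $t'<t+2w_i$. Since $s>t'-3w_i$, the lifetime is then at most $2w_i$. If all these windows are silent, the lifetime is still at most $N<w_{L+1}$.

These windows are independent of everything up to the end of step $t$. Given that history, the expected lifetime is consequently at most
$$\sum_{e\ge0}(2b)^{-e}\cdot2w_{j+1}b^e=4w_{j+1}.\tag{2.6}$$

**The contribution of one step.** By (2.6) with $j=0$, the extension in step $t$ contributes at most $4\log M$ to $\mathbb EZ$.

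Now condition on the history through part 2 of step $t$, and let $x$ be the guide at that moment. The algorithm has seen only alarms at earlier times. The current level-$i$ window is silent with prior probability $1/(2b)$. Hence the conditional probability of a level-$i$ alarm at time $t$ is at most $2b/w_i$.

Suppose we prune at level $i$, and let $p_i(x)=y_i,y_{i-1},\dots,y_0$ be the path to the new guide. The node $y_{j-1}$ receives at least a $2^{-\ell(y_{j-1})}$ share of the mass of $y_j$. The values written between these two prefixes therefore sum to at most $\ell(y_{j-1})$. Their positions exceed $t-3w_j\ge t-w_{j+1}$. By (2.6), the expected contribution of this pruning is at most
$$\sum_{j=1}^i4w_{j+1}\ell(y_{j-1})\le4bw_i\sum_{j=1}^i2^{j-i}\ell(y_{j-1})=4bw_i\,\varphi(p_i(x),z(x)).$$
Multiplying by $2b/w_i$ and summing over $i$ gives $8b^2\Phi(x)$.

Lemma 2.2 and (2.5) now imply $\mathbb EZ\le(NH/4)\log M$. Each wait follows a step that contributes more than $H\log M$ to $Z$. The expected number of waits is thus at most $N/4$, and Markov's inequality completes the proof. ∎

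*Proof of Lemma 2.1.* Run the search polynomially many times for each $N\le k$. The candidates are spanning trees of the resulting walks, the tree $\{r\}$, and a shortest path from $r$ to the nearest group if it costs at most $B$. Return a candidate that meets the most groups. If $q<\alpha/4$, one of the last two candidates suffices. Otherwise Lemma 2.3 applies to $N=\lfloor4q/\alpha\rfloor$, and $N/2\ge q/\alpha$. ∎

**2.4 Approximating the density version.** We pass from groups to demands by the switching argument of Belgi and Nutov [3], which we reproduce for completeness.

**LEMMA 2.4.** *Suppose that a tree containing $r$ costs at most $B$ and connects $q\ge1$ of at most $k$ demands. Given $r$ and $B>0$, one can find in time $(nk)^{O(\beta)}$, with high probability, a tree of density $O(\alpha\log k)\cdot B/q$.*

*Proof.* Let $R$ be the least power of two with $R\ge2k$. Each demand has one *requested* side, initially $S_i$. In each of $R$ rounds, apply Lemma 2.1 to the requested sides. A demand whose requested side is met scores a *hit*, and its request switches to the other side.

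The assumed tree meets at least $q$ requested sides in every round. So each round has at least $\gamma=\lceil q/\alpha\rceil$ hits. The number of pairs of successive hits of the same demand is then at least $R\gamma-k\ge R\gamma/2$.

Assign each such pair to the smallest dyadic interval of rounds containing both hits. The trees of that interval all contain $r$, so their union connects the demand. An interval receives at most one pair per demand, since the pair straddles its midpoint. The unions for all dyadic intervals of length at least two cost at most $4BR\log R$ in total. One of them therefore has density at most $8B\log R/\gamma$, and so does any spanning tree of it. ∎

**Putting it all together.** First buy all zero-cost edges and discard the demands they connect. When $j$ demands remain, some component of an optimal solution has density at most $\mathrm{OPT}/j$, and its cost is positive. Try every root, and every budget in a doubling sequence that runs from the least positive edge cost past the total edge cost. Lemma 2.4 gives a tree of density $O(\alpha\log k)\cdot\mathrm{OPT}/j$. Buy it and continue. (If the randomized calls connect no demand, buy a shortest path for one.) The harmonic sum over $j$ contributes another factor of $O(\log k)$.

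**THEOREM 2.1.** *For every integer $\beta\ge2$, generalized connectivity has a randomized $O(\log^2k+\log^3k/\log\beta)$ approximation that runs in time $(nk)^{O(\beta)}$.*

## 3 Hardness of Generalized Connectivity on Trees

The notation of this section is independent of Section 2. We use the following hypotheses about bounded-error randomized algorithms for SAT on formulas of size $\nu$.

* **(A)** No such algorithm runs in quasi-polynomial time.
* **(B)** For some $\delta>0$, no such algorithm runs in time $2^{O(\nu^\delta)}$.

**THEOREM 3.1.** *Even when $G$ is a tree, no randomized quasi-polynomial-time algorithm for generalized connectivity has ratio*

1. *$O(\log^{3-\epsilon}k)$ for a fixed $\epsilon>0$, assuming (A);*
2. *$o(\log^3k/(\log\log k)^2)$, assuming (B);*
3. *$o(\log^3k/\log\log k)$, assuming (B) and the Projection Games Conjecture.*

**3.1 Preliminaries.** A *game*, or Label Cover instance, has left and right *questions*, left and right *labels*, and a list of *constraints*. A constraint $e$ specifies a left question $u$, a right question $v$, and a map $\pi_e$ from left labels to right labels. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* of the game is the largest fraction of constraints satisfied by one labeling.

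Let $w(x)$ be the fraction of constraints that contain question $x$, so that $\sum_xw(x)=2$. An *answer* is a pair $(x,a)$, where $a$ is a label on the side of $x$.

The PCP theorem [2] and parallel repetition [17] give the following. For each integer $s\ge1$, a formula of size $\nu$ can be turned in time $\nu^{O(s)}$ into a game whose value is 1 if the formula is satisfiable, and at most $2^{-s}$ otherwise. From the Projection Games Conjecture [16] we use only this consequence: for some $\eta>0$, a polynomial-time reduction produces explicitly listed games of value 1 or at most $\nu^{-\eta}$ in the two cases.

We derive two games from the same formula, an *inner* game and an *outer* game.

**3.2 The inner tree.** The inner game defines rooted trees $\mathcal T_h$. Each has an additional edge of cost 1 above its root, called the *stem*. In $\mathcal T_0$ the root is a leaf. For $h\ge1$ and each answer $(x,a)$, take a copy of $\mathcal T_{h-1}$, multiply its costs by $w(x)/2$, and attach it by its stem to the root of $\mathcal T_h$.

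A *branch* $F$ is either empty or a connected edge set containing the stem. A nonempty branch has cost
$$c(F)=1+\sum_{x,a}\frac{w(x)}2\,c(F_{x,a}),\tag{3.1}$$
where $F_{x,a}$ is its part in the copy for $(x,a)$, with cost measured before scaling.

We also define a random set of leaves $\Gamma_h$. The set $\Gamma_0$ is the single leaf. For $h\ge1$, choose a uniformly random constraint $e$, with questions $u,v$, and a uniformly random set $A$ of right labels. The *live* answers are the pairs $(u,a)$ with $\pi_e(a)\in A$ and the pairs $(v,a')$ with $a'\notin A$. Then $\Gamma_h$ is the union of independent copies of $\Gamma_{h-1}$, one below each live answer.

For any $a$, exactly one of $(u,a)$ and $(v,\pi_e(a))$ is live. In particular, $\Gamma_h$ is nonempty. If the game has value 1, the branch that follows a satisfying labeling at every vertex costs $h+1$ and always meets $\Gamma_h$. Call it the *honest* branch.

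**LEMMA 3.1.** *If the inner game has value at most $1/2$ and $h\ge1$, then every branch $F$ meets $\Gamma_h$ with probability at most $256\,c(F)/h^2$.*

*Proof.* Let $p$ be this probability, and let $p_{x,a}$ be the probability that $F_{x,a}$ meets $\Gamma_{h-1}$. Put $\psi(t)=t+t^2/4$. We first prove that
$$\sum_{x,a}\frac{w(x)}2\,\psi(p_{x,a})\ge\psi(p)+\frac{p^2}{160}.\tag{3.2}$$
We may assume $p>0$. Given $(e,A)$, let $p_1,p_2,\dots$ be the probabilities of the live answers, and put
$$y=1-\prod_i(1-p_i),\qquad\Delta=\sum_i\psi(p_i)-\psi(y).$$
We have $\mathbb Ey=p$, and $(x,a)$ is live with probability $w(x)/2$. So the left side of (3.2) equals $\psi(p)+\mathbb E[\Delta+(y-p)^2/4]$.

For $s,t\in[0,1]$, the inequality $(s+t-st)^2\le(s+t)^2$ gives $\psi(s)+\psi(t)-\psi(s+t-st)\ge st/2$. Iterating, we get $\Delta\ge0$, and $\Delta\ge p_ip_j/2$ for any two live answers. The same calculation for $t+t^2/2$ gives
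$$Y+Z/2\ge y+y^2/2,\qquad\text{where }Y=\sum_ip_i,\quad Z=\sum_ip_i^2.\tag{3.3}$$

Call an answer *big* if $p_{x,a}\ge p/2$. If two big answers are live, then $\Delta\ge p^2/8$.

Suppose that none is live, and let $p^*=\max_ip_i<p/2$. Since $\Delta=Y-y+(Z-y^2)/4$, inequality (3.3) gives $4\Delta\ge y^2-Z$, and hence $Y-y\le2\Delta$. Thus $Z\le p^*Y\le p^*y+2\Delta$, and so $6\Delta\ge y(y-p^*)\ge(y-p^*)^2$. By Cauchy–Schwarz,
$$\Delta+\frac{(y-p)^2}4\ge\frac{(p-p^*)^2}{10}\ge\frac{p^2}{40}.$$

To prove (3.2), it now suffices to show that, with probability at least $1/4$, the number of big live answers differs from 1. Label each question by its big answer if it has exactly one, and arbitrarily otherwise. At least half of the constraints are violated. Fix one of them, $e$, with questions $u,v$.

For a right label $a'$, let $f(a')$ count the big answers $(u,a)$ with $\pi_e(a)=a'$. Let $g(a')$ indicate whether $(v,a')$ is big. The number of big live answers is $\sum_{a'\in A}f(a')+\sum_{a'\notin A}g(a')$. If $f=g$, this number is constant, and it cannot be 1 because $e$ is violated. If $f(a')\ne g(a')$ for some $a'$, toggling $a'$ always changes the number. It then equals 1 with probability at most $1/2$. This proves (3.2).

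Finally we show by induction on $h\ge0$ that $256\,c(F)\ge h^2\psi(p)$. This is trivial if $h=0$ or $F$ is empty. Otherwise put $t=(h-1)p$. By (3.1), the induction hypothesis and (3.2),
$$256\,c(F)\ge256+(h-1)^2\psi(p)+t^2/160.$$
The induction closes because
$$(2h-1)\psi(p)\le\tfrac54(2t+1)\le t^2/160+252.\qquad∎$$

**3.3 Spreading demands over many trees.** Let $h,J,\lambda$ be positive integers with
$$16(\lambda J+2)\le2^J.\tag{3.4}$$
Put $Q=2^{4J}$ and $M=2Q$. In this subsection, questions, constraints and the weights $w$ refer to the outer game.

**The graph.** There are $M$ *sites*. A site has a center and, for each answer $(x,a)$, a copy of $\mathcal T_h$ with costs multiplied by $w(x)$. Each copy is attached to the center by its stem. Let
$$\Theta=Mh^2J\lambda/256.$$
Join all centers to one new vertex by edges of cost $\Theta+1$. The result is a tree $G$.

**The demands.** We draw $2^{83\lambda}$ demands independently, each as follows.

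1. Choose $q$ uniformly from $\{2^{3J+1},2^{3J+2},\dots,2^{4J}\}$. Choose a uniformly random constraint $e$, with questions $u,v$, and a uniformly random function $f$ from right labels to $\{1,\dots,q\}$.
2. Choose a uniformly random sequence $j_1,\dots,j_q$ of distinct sites.
3. For each left label $a$, add to $S$ a copy of $\Gamma_h$ in the subtree for $(u,a)$ at site $j_{f(\pi_e(a))}$. For each right label $a'$, add to $T$ a copy of $\Gamma_h$ in the subtree for $(v,a')$ at site $j_{f(a')}$. All these copies are independent.

The part of $(S,T)$ placed at site $j_i$ is *piece* $i$ of the demand.

**LEMMA 3.2.** *If both games have value 1, then $\mathrm{OPT}\le4Mh$.*

*Proof.* Fix a satisfying labeling of the outer game. At every site, buy the honest branch below each answer of this labeling. The cost is $2M(h+1)\le4Mh$. For any demand, the labels $a$ of $u$ and $a'$ of $v$ satisfy $\pi_e(a)=a'$. The center of site $j_{f(a')}$ is therefore connected to both $S$ and $T$. ∎

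**LEMMA 3.3.** *Suppose that the inner game has value at most $1/2$, the outer game has value at most $2^{-9J}$, and $G$ has at most $2^\lambda$ vertices. Then $\mathrm{OPT}>\Theta$ with probability at least $9/10$.*

*Proof.* Fix an edge set $F$ of cost at most $\Theta$. We show that $F$ fails to connect a random demand with probability at least $2^{-81\lambda}$. A union bound over edge sets then completes the proof, since $2^{2^\lambda}\exp(-2^{2\lambda})<1/10$.

The set $F$ joins no two sites. So it connects a demand only by connecting the two sides of one piece, through the center of that piece's site. Consider the branch of $F$ that hangs from the center of site $j$ in the subtree for $(x,a)$. Let $p_{j,x,a}$ be the probability that it meets $\Gamma_h$. For a constraint $e$ with questions $u,v$, define
$$P(j,e)=\sum_ap_{j,u,a}+\sum_{a'}p_{j,v,a'},\qquad K(j,e)=\mathbf 1[P(j,e)\le Q]\sum_ap_{j,u,a}\,p_{j,v,\pi_e(a)}.$$
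For uniformly random $j$ and $e$, we claim that
$$\mathbb EP\le\lambda J,\qquad\mathbb EK\le2^{-J}.\tag{3.5}$$
Lemma 3.1 gives $\mathbb EP\le256\,c(F)/(Mh^2)$, which is the first bound. For the second, fix $j$. Independently for each question $x$ with $\sum_ap_{j,x,a}\le Q$, pick each label $a$ with probability at least $p_{j,x,a}/Q$. Label the other questions arbitrarily. This labeling satisfies $e$ with probability at least $K(j,e)/Q^2$. Hence $\mathbb E_eK(j,e)\le Q^22^{-9J}=2^{-J}$.

Given $(q,e,f)$, let $\zeta_i(j)$ be the probability that $F$ connects piece $i$ if that piece is placed at site $j$. By independence of the copies of $\Gamma_h$,
$$\zeta_i(j)\le\Big(\sum_{a:\,f(\pi_e(a))=i}p_{j,u,a}\Big)\Big(\sum_{a':\,f(a')=i}p_{j,v,a'}\Big).$$
Two distinct right labels collide under $f$ with probability $1/q$. Use this bound when $P\le q$, and the bound $\zeta_i(j)\le1$ when $P>q$. We obtain
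$$\mathbb E_f\sum_i\zeta_i(j)\le\min\{q,P^2/q\}+K.\tag{3.6}$$

Let $z_i$ be the average of $\zeta_i(j)$ over all sites. The sum of $\min\{q,P^2/q\}$ over all powers of two $q$ is at most $4P$. Since $q$ takes $J$ different values, (3.5) and (3.6) give
$$\mathbb E\sum_iz_i\le\frac{4\,\mathbb EP}{J}+2^{-J}\le5\lambda.\tag{3.7}$$
This division by $J$ is the source of the third logarithm.

We also need each $z_i$ to be small. By (3.5), the expected fraction of sites with $P>2^J$ is at most $\lambda J/2^J$. At the other sites $P^2/q\le2^{-J}$. So (3.4)–(3.6) give
$$\mathbb E\max_iz_i\le(\lambda J+2)/2^J\le1/16.\tag{3.8}$$

By Markov's inequality, with probability at least $1/2$ the triple $(q,e,f)$ satisfies both $\sum_iz_i\le20\lambda$ and $\max_iz_i\le1/4$. Fix such a triple, and generate the pieces one at a time. At least half of the sites are unused when piece $i$ is placed. Whatever happened earlier, it is thus connected with probability at most $2z_i\le1/2$. Since $1-t\ge4^{-t}$ on $[0,1/2]$, no piece is connected with probability at least
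$$\prod_i(1-2z_i)\ge4^{-40\lambda}.$$
Overall, $F$ fails with probability at least $2^{-80\lambda-1}\ge2^{-81\lambda}$. ∎

**3.4 Choosing the parameters.**

*Proof of Theorem 3.1.* Let the formula have large size $\nu$, write $\ell=\lceil\log\nu\rceil$, and let $h\ge\ell$. Take an inner game of size $\nu^{O(1)}$ with soundness $1/2$. For the outer game there are two choices.

* For parts 1 and 2, put $J=h$. Parallel repetition gives soundness $2^{-9J}$ at size $2^{O(h\ell)}$.
* For part 3, put $J=h\ell$. Pad the formula to size $\max\{\nu,\lceil2^{9J/\eta}\rceil\}$. The conjecture gives soundness $2^{-9J}$, again at size $2^{O(h\ell)}$.

In both cases $G$ has at most $2^\lambda$ vertices for $\lambda=Ch\ell$, with a suitable integer constant $C$. Condition (3.4) holds because $\lambda\le CJ^2$ and $J$ is large. The instance is built in time $2^{O(\lambda)}$ and has $\log k\le83\lambda$; repeated demands may be deleted. By Lemmas 3.2 and 3.3, SAT can be decided with bounded error by any algorithm whose ratio on this instance is at most
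$$\frac{\Theta}{4Mh}=\frac{hJ\lambda}{1024}.$$
This gap is $\Omega(\lambda^3/\ell^2)$ for the first choice of $J$, and $\Omega(\lambda^3/\ell)$ for the second. A quasi-polynomial algorithm runs on the instance in time $2^{O(\lambda^D)}$, for some constant $D\ge1$.

For part 1, take $h=\ell^a$ with $a=\lceil2/\epsilon\rceil$. The gap is $\Omega(\lambda^{3-2/(a+1)})=\omega(\lambda^{3-\epsilon})$. The total time is quasi-polynomial in $\nu$, contradicting (A).

For parts 2 and 3, take $h=\lceil\nu^{\delta/(2D)}\rceil$, so that $\ell=O(\log\lambda)$. The gaps are $\Omega(\lambda^3/\log^2\lambda)$ and $\Omega(\lambda^3/\log\lambda)$, respectively. The total time is $2^{O(\nu^\delta)}$, contradicting (B). ∎

## 4 Improved Approximations for Group Steiner Tree and Set Connector

**THEOREM 4.1.** *For every integer $\beta\ge2$, group Steiner tree with $k$ groups in an undirected edge-weighted graph has a randomized $O(\log k+\log^2k/\log\beta)$ approximation that runs in time $(nk)^{O(\beta)}$.*

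*Proof.* A solution of cost zero is easy to detect. Otherwise, guess $B\in[\mathrm{OPT},2\,\mathrm{OPT}]$ by doubling. Each application of Lemma 2.1 to the remaining groups meets a $1/\alpha$ fraction of them at cost at most $4B$. Thus $O(\alpha\log k)$ applications suffice. ∎

**THEOREM 4.2.** *Let $k\le mn$ be the total number of sets in a set connector instance. For every integer $\beta\ge2$, there is a randomized $O(\log^2k+\log^3k/\log\beta)$ approximation that runs in time $(nk)^{O(\beta)}$.*

*Proof.* We use the demands from the reduction in [4], and recompute them after every purchase. Begin by buying all zero-cost edges. Partition the sets of each division into *classes*, according to the components of the current solution after that division is contracted. Let $P$ be the sum, over divisions, of the number of classes minus one. The solution is feasible when $P=0$.

For each class in a division with at least two classes, create a demand between its union and the union of the other classes. There are between $P$ and $k$ demands, and none is connected at zero cost.

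The optimum connects them all. Indeed, after contraction it contains a path from a set in the class to a set outside it. Between some two consecutive contracted vertices, this path passes from the class to its complement, and that segment is a path of $G$.

As in Section 2.4, we can therefore find a tree of density $O(\alpha\log k)\cdot\mathrm{OPT}/P$. If it connects $q>0$ demands of one division, then $q\ge2$, and it merges the corresponding $q$ classes. So $P$ falls by at least half the number of demands connected. Summing over purchases gives total cost $O(\alpha\log^2k)\cdot\mathrm{OPT}$. ∎

## 5 Conclusions

Under (A), the exponent of $\log k$ in the approximability of generalized connectivity is exactly 3. Under (B) and the Projection Games Conjecture, the best quasi-polynomial-time ratio is $\Theta(\log^3k/\log\log k)$.

The main remaining question is whether a single polynomial-time algorithm can achieve $o(\log^3k)$. Our exponent grows with $b$ because a suffix written at one scale remains in place until the next scale prunes it. It would also be of interest to derandomize Theorem 2.1, and to remove the conjecture from part 3 of Theorem 3.1, where it serves only to shrink the outer game.
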